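# The Cost of Projecting in Approximate Leave-One-Out for High-Dimensional Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constrained estimator
$$
\hat\beta:=\operatorname*{argmin}_{\beta\in\mathcal C}\ \frac12\sum_{j=1}^n(y_j-x_j^\top\beta)^2+\frac\lambda2\|\beta\|^2, \tag{1}
$$
where $\mathcal C\subset\mathbb R^p$ is an arbitrary closed convex set, the data are Gaussian, and $p$ is proportional to $n$. The approximate leave-one-out (ALO) formula of Wang, Zhou, Maleki, Lu and Mirrokni takes a Newton step from $\hat\beta$ and projects the result onto $\mathcal C$. The projection never increases the distance to the exact leave-one-out estimator. We ask what it does to the risk estimate.

We prove that the projected formula is consistent for every closed convex set. For isotropic features, however, the projection creates a systematic downward bias. The worst-case error has exact order $n^{-1/3}$ over polyhedra, and the same order up to a factor $\log n$ over all convex sets. Without the projection, the error is always $O(n^{-1/2})$. The main tool is an entropy bound for the approximate normals of a convex set at the fitted point, which requires no regularity of the boundary.

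## 1 Introduction

### 1.1 Motivation

Leave-one-out cross validation (LOOCV) estimates prediction error with little bias in high dimensions, at the price of $n$ refits. ALO replaces each refit by a linearization at the full-data solution. For constrained problems, Wang et al. [1, Section 5.3] linearize a fixed-point equation to obtain a step $\Delta_i$, and approximate the leave-$i$-out estimator $\hat\beta^{/i}$ by
$$
\Pi(\hat\beta+\Delta_i), \tag{2}
$$
where $\Pi$ is the Euclidean projection onto $\mathcal C$. They apply (2) to polyhedra and to the positive semidefinite cone, and support it by simulations.

The outer projection does not come from the linearization, and it costs one extra projection per observation. It looks like a safe precaution: since $\hat\beta^{/i}\in\mathcal C$, it cannot move the approximation away from its target. But the risk estimate uses only the inner product with $x_i$, and $\Delta_i$ is itself a function of $x_i$. This raises a question:

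*Does the projection in (2) help or hurt, and how large can its effect be?*

We answer it for problem (1) in three steps.

1. For every closed convex set, the mean squared distance from $\hat\beta+\Delta_i$ to $\mathcal C$ is $O(n^{-1/3})$. Hence (2) is consistent (Theorem 3.2).
2. For isotropic features, the projection can only lower the risk estimate, up to a remainder of order $n^{-1/2}$. The decrease is $O(n^{-1/3})$ for polyhedra and $O(n^{-1/3}\log n)$ in general (Theorem 4.1).
3. Some polyhedra attain the order $n^{-1/3}$, and $n^2$ linear inequalities already suffice to lose root-$n$ accuracy (Theorem 4.2).

The unprojected step is root-$n$ accurate for every $\mathcal C$ (Theorem 3.1). For risk estimation in this model, the projection should therefore be omitted.

### 1.2 Other Related Work

High-dimensional accuracy of ALO was proved for smooth problems in [2] and for the elastic net in [3]. Lin et al. [4] treat block penalties with bounded block sizes. They show that restricting the refit to the active space, with or without sign constraints, costs $O(n^{-1/2}\log^{3/2}n)$. The most general results we know are due to Bellec [5, 6], who obtains root-$n$ accuracy for finite-valued strongly convex penalties under Gaussian designs. None of these papers analyzes (2).

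Other ways to respect nonsmooth structure include the proximal Newton step of [7], which for a quadratic objective is an exact refit, and the constraint-aware influence estimates of [8].

Our proofs borrow several ideas. Theorem 3.1 follows the argument of [5], adapted to constraints and the squared loss, and we include it as a baseline. The determinant-weighted conditional law in Lemma 7.1 is a version of the one used in [5]. The measure behind our entropy bound is a Gaussian-weighted variant of the one that defines the universal barrier [9]. The polyhedra in our lower bound are of the type that Nazarov used for the Gaussian perimeter problem [10], and we count their active constraints with an identity from scenario optimization [11].

### 1.3 Organization of the Paper

Section 2 sets up the model and the two ALO formulas. Section 3 proves their consistency, and Section 4 determines the bias of the projection. Section 5 returns to the examples of [1]. A discussion follows in Section 6, and Section 7 contains the proofs.

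### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Constants $c,C>0$ depend only on the number $K$ of Assumption 2.1, and never on $\mathcal C$. We assume $n\ge C$ throughout.

We write $Z=O_*(a)$ if $\mathbb E\|Z\|^q\le C_qa^q$ for every $q\ge1$, and $Z=O_2(a)$ if this holds for $q=2$. The number $\operatorname{Pack}(S,\delta)$ is the largest size of a subset of $S$ whose pairwise distances exceed $\delta$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

## 2 Preliminaries

### 2.1 Problem Description

**Assumption 2.1.** For some $K\ge1$:

1. The rows $x_j$ of $X\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma/n)$ vectors.
2. The responses are $y=X\beta^*+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2I)$ independent of $X$.
3. The numbers $p/n$, $\sigma$, $\lambda$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.
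4. The set $\mathcal C$ is deterministic, closed and convex, and both $\|\beta^*\|$ and $\operatorname{dist}(0,\mathcal C)$ are at most $K\sqrt n$.

The set may be unbounded or have empty interior, and it need not contain $\beta^*$.

Let $r=y-X\hat\beta$, and let $J_w$ be the Jacobian of $\Pi$ at $w=\hat\beta+X^\top r-\lambda\hat\beta$. For problem (1), the step of [1] is
$$
\Delta_i=-\frac{r_i\,Gx_i}{1-x_i^\top Gx_i},\qquad G=\big(I-J_w+J_w(X^\top X+\lambda I)\big)^{-1}J_w. \tag{3}
$$
Let $\hat\beta^{/i}$ solve (1) without observation $i$. We compare three risk estimates:
$$
\begin{aligned}
\mathrm{loo}&=\frac1n\sum_i\big(y_i-x_i^\top\hat\beta^{/i}\big)^2,\\
\mathrm{alo}^{\rm newt}&=\frac1n\sum_i\big(y_i-x_i^\top(\hat\beta+\Delta_i)\big)^2,\\
\mathrm{alo}^{\rm proj}&=\frac1n\sum_i\big(y_i-x_i^\top\Pi(\hat\beta+\Delta_i)\big)^2.
\end{aligned}
$$

### 2.2 Residual Formulation

It is convenient to parametrize the data by $(X,r)$. Put $h=\hat\beta-\beta^*$ and $z=X^\top r/\lambda$. Let $J$ be the Jacobian of $\Pi$ at $z$. Where it exists, it is symmetric and satisfies $0\preceq J\preceq I$. For $S\succeq0$ define
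$$
G[S]=J^{1/2}\big(\lambda I+J^{1/2}SJ^{1/2}\big)^{-1}J^{1/2}.
$$
Then
$$
\frac{J}{\lambda+\|S\|}\preceq G[S]\preceq\frac J\lambda,\qquad G[S]-G[S']=G[S]\,(S'-S)\,G[S']. \tag{4}
$$

**Lemma 2.1.** *Under Assumption 2.1:*

1. *We have $\hat\beta=\Pi(z)$. If $f_X$ is the density of $X$, then $(X,r)$ has density proportional to*
$$
f_X(X)\,e^{-\|r+Xh\|^2/2\sigma^2}\det\big(I+XJX^\top/\lambda\big). \tag{5}
$$
2. *Almost surely, $J$ and $J_w$ exist, $G=G[X^\top X]$, and $\Delta_i=-r_iG_ix_i$ with $G_i=G[X^\top X-x_ix_i^\top]$.*
3. *Almost surely, the Jacobian of $\hat\beta$ with respect to $x_i$, at fixed noise, is $G(r_iI-x_ih^\top)$.*

In particular, (3) is well defined for every $\mathcal C$. If $\mathcal C$ is a polyhedron, then $J$ is almost surely the orthogonal projector onto the directions of the smallest face that contains $\hat\beta$.

## 3 Accuracy for General Convex Constraints

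### 3.1 The Newton Step

**Theorem 3.1.** *Under Assumption 2.1,*
$$
x_i^\top(\hat\beta+\Delta_i-\hat\beta^{/i})=O_2(n^{-1/2})\qquad\text{and}\qquad \mathbb E|\mathrm{alo}^{\rm newt}-\mathrm{loo}|\le Cn^{-1/2}.
$$

This controls the error of the step in the single direction $x_i$. It gives no bound on the distance from $\hat\beta+\Delta_i$ to $\mathcal C$, and so it does not cover (2).

### 3.2 The Projected Step

The step $\Delta_i$ has length of order one. It is computed from a Jacobian that may describe $\mathcal C$ only on a far smaller scale, so it may cross many faces. We control all of them at once through the set of approximate normals
$$
\mathcal N_\rho=\big\{u:\ \|u\|\le1,\ \langle u,\beta-\hat\beta\rangle\le\rho\ \text{ for all }\beta\in\mathcal C\big\}.
$$
This set is convex and contains $0$. It can be large, but it is small in the directions in which the fit moves.

**Lemma 3.1.** *Let Assumption 2.1 hold and let $\rho\ge n^{-1/2}$. There is a function $v_\rho=v_\rho(z)\in[0,1]$ with $\mathbb Ev_\rho^2\le C\rho/\sqrt n$ such that*
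$$
\operatorname{Pack}(J^{1/2}\mathcal N_\rho,\delta)\le2\exp(20\,p\,v_\rho/\delta)\qquad\text{for all }\delta>v_\rho.
$$

By chaining, $\sup_{u\in\mathcal N_\rho}\langle u,\Delta_i\rangle$ is then of order at most $(\rho/\sqrt n)^{1/4}$. This equals $\rho$ at $\rho=n^{-1/6}$, which leads to the following theorem.

**Theorem 3.2.** *Under Assumption 2.1,*
$$
\mathbb E\operatorname{dist}^2(\hat\beta+\Delta_i,\mathcal C)\le Cn^{-1/3}\qquad\text{and}\qquad\mathbb E|\mathrm{alo}^{\rm proj}-\mathrm{loo}|\le Cn^{-1/6}.
$$

The proofs are in Sections 7.4–7.6.

## 4 The Bias of the Projection

### 4.1 Sign and Upper Bound

For isotropic features we can identify the effect of the projection. To leading order, it shrinks every approximate leave-one-out residual toward the corresponding training residual.

**Theorem 4.1.** *Let Assumption 2.1 hold with $\Sigma=I$. There is a random variable $B\ge0$ such that*
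$$
\mathbb E\big|\mathrm{loo}-\mathrm{alo}^{\rm proj}-B\big|\le Cn^{-1/2}.
$$
*It satisfies $\mathbb EB\le Cn^{-1/3}\log n$. If $\mathcal C$ is a polyhedron, with any number of faces, then $\mathbb EB\le Cn^{-1/3}$.*

### 4.2 Lower Bound

**Theorem 4.2.** *Let $n=2p$, $\Sigma=I$, $\sigma=\lambda=1$ and $\beta^*=0$. For all large $n$ and every integer $M$ with $n^2\le M\le\exp(n^{1/3})$, there is a polyhedron $\mathcal C\ni0$, defined by $M$ inequalities, such that*
$$
\mathbb E\big[\mathrm{loo}-\mathrm{alo}^{\rm proj}\big]\ge c\sqrt{\frac{\log M}{n}}\qquad\text{and}\qquad\mathbb E\operatorname{dist}^2(\hat\beta+\Delta_i,\mathcal C)\ge c\sqrt{\frac{\log M}{n}}.
$$

The largest permitted $M$ shows that the distance bound of Theorem 3.2 is sharp. In this model it also gives
$$
c\,n^{-1/3}\ \le\ \sup_{\text{polyhedra }\mathcal C\ni0}\mathbb E|\mathrm{alo}^{\rm proj}-\mathrm{loo}|\ \le\ C\,n^{-1/3}.
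$$
The proofs are in Sections 7.7 and 7.8.

**Remark 4.1.** The exponent has a simple informal explanation. In a random polyhedron, the step violates about $\sqrt{n\log M}$ nearly orthogonal constraints. Repairing them individually costs squared distance $\sqrt{\log M/n}$. Repairing them together, by shrinking toward the origin, costs about $1/\log M$. The two costs meet at $\log M=n^{1/3}$.

## 5 Applications

### 5.1 Polyhedra and the Positive Semidefinite Cone

The formulas of [1, Sections 8.4 and 8.5] are instances of (2). For the positive semidefinite cone, $p$ is the number of matrix entries. Theorem 3.2 proves that both formulas are consistent for problem (1) under Assumption 2.1. No condition on the number of faces, the rank of the fit or its eigenvalue gaps is needed.

### 5.2 The Positive Orthant

For the polyhedron used in the simulations of [1], the bias is no larger than the remainder term. This is consistent with the close agreement reported there.

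**Proposition 5.1.** *Let Assumption 2.1 hold with $\Sigma=I$ and $\mathcal C=[0,\infty)^p$. Then $\mathbb E|\mathrm{alo}^{\rm proj}-\mathrm{loo}|\le Cn^{-1/2}$.*

## 6 Discussion

**Why a better vector gives a worse risk estimate.** Informally, deleting an observation activates some constraints and releases others. The Newton step ignores both changes, and their effects on the prediction nearly cancel. The projection accounts for the constraints that block the step, but not for the freedom gained from released ones. It therefore understates how far the prediction moves.

**Open cases.** We do not know whether the logarithm in Theorem 4.1 is needed for non-polyhedral sets. For correlated features, we place the worst-case error between $n^{-1/3}$ and $n^{-1/6}$. Other losses and non-Gaussian data are not covered.

**Summary.** The constrained ALO formula is consistent for all convex constraints, but its last step can degrade the rate from $n^{-1/2}$ to $n^{-1/3}$. Removing that step saves $n$ projections and restores root-$n$ accuracy.

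## 7 Proofs of the Main Results

### 7.1 Standard Tools

Let $g$ be a standard Gaussian vector. We use Gaussian integration by parts, the Gaussian Poincaré inequality, concentration of Lipschitz functions, and the following facts.

**(T1)** If $f$ is locally Lipschitz and the right side is finite, then [12]
$$
\mathbb E\big(\langle g,f(g)\rangle-\operatorname{div}f(g)\big)^2\le\mathbb E\|f(g)\|^2+\mathbb E\|Df(g)\|_F^2.
$$

**(T2)** A density proportional to $e^{-p\|u\|^2/2-W(u)}$, with $W$ convex, has covariance at most $I/p$ [13].

**(T3)** Suppose $S\subset\mathbb R^p$ lies in the ball of radius $d$ about $0$, and $\operatorname{Pack}(S,\delta)\le2e^{20pm/\delta}$ for all $\delta>m$. Then
$$
\mathbb E\sup_{u\in S}\langle g,u\rangle\le C\big(\sqrt{pmd}+d\big).
$$
For $d\le m$ this follows from the trivial bound $d\sqrt p$. For $d>m$ it follows from Dudley's truncated bound $C\big(m\sqrt p+\int_m^{2d}\sqrt{\log\operatorname{Pack}(S,\delta)}\,d\delta\big)$; see [14, Theorem 5.22].

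### 7.2 Proof of Lemma 2.1 and Basic Bounds

A point $\hat\beta\in\mathcal C$ is optimal if and only if $X^\top r-\lambda\hat\beta$ is normal to $\mathcal C$ at $\hat\beta$. This says $\hat\beta=\Pi(z)$. Hence, for fixed $X$, the map $y\mapsto r$ is a bijection with inverse
$$
r\mapsto r+X\Pi(X^\top r/\lambda). \tag{6}
$$
The map (6) is strongly monotone and $(1+\|X\|^2/\lambda)$-Lipschitz.

For $r\ne0$, the linear map $X\mapsto X^\top r$ is onto. By Rademacher's theorem, $J$ therefore exists for Lebesgue-almost every $(X,r)$. Changing variables by (6) gives (5), and shows that $z$ has a density.

The map $z\mapsto w=\lambda(z-\Pi(z))+\Pi(z)$ is Lipschitz and strongly monotone, and $\Pi(w)=\Pi(z)$. So $w$ has a density and $J_w$ exists almost surely. The chain rule and symmetry give $DJ_w=J$, where $D=\lambda I+(1-\lambda)J$. Thus
$$
D\big(I-J_w+J_w(X^\top X+\lambda I)\big)=\lambda I+JX^\top X.
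$$
It follows that $G=(\lambda I+JX^\top X)^{-1}J=G[X^\top X]$, and $XGX^\top\prec I$. By (4), $G_ix_i(1-x_i^\top Gx_i)=Gx_i$. This proves part 2.

By strong convexity, $\hat\beta$ is locally Lipschitz in $X$. Differentiating $\hat\beta=\Pi\big(X^\top(\varepsilon-Xh)/\lambda\big)$ gives part 3. ∎

We record two further facts. First, comparing the objective at $\hat\beta$ and at $\Pi(0)$ gives $\|r\|,\|h\|=O_*(\sqrt n)$. For suitable constants, the event
$$
\mathcal E=\big\{\|X\|\le C,\ \ c\sqrt n\le\|r\|\le C\sqrt n\big\}
$$
has probability at least $1-Ce^{-cn}$. For the lower bound on $\|r\|$, note that by (6) the conditions $\|X\|\le C$ and $\|r\|<c\sqrt n$ confine $y$ to the ball of radius $\sigma\sqrt n/10$ about $X\Pi(0)$, if $c$ is small.

Second, the law of $(X,y)$ is invariant under left multiplication by an orthogonal matrix. Therefore
$$
r/\|r\|\ \text{ is uniform on the sphere and independent of }(z,X^\top X,\|r\|). \tag{7}
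$$
In particular, $r_i=O_*(1)$ and $\Delta_i=O_*(1)$.

### 7.3 Decoupling One Observation

The next lemma replaces $x_i$ by a Gaussian vector independent of the full-data fit and its Jacobian.

**Lemma 7.1.** *Fix $i$. On an extension of the probability space there are a $\sigma$-field $\mathcal F$, a matrix $X_0$ with $\|X_0\|\le\|X\|$, and a vector $g\sim N(0,I_p)$ independent of $\mathcal F$, with the following properties. The variables $r$, $z$ and $G_0=G[X_0^\top X_0]$ are $\mathcal F$-measurable, and*
$$
x_i=\frac{\Sigma^{1/2}g}{\sqrt n}+O_*(n^{-1/2}),\qquad \Delta_i=\Delta^*+O_*(n^{-1/2}),\qquad \Delta^*:=-\frac{r_i}{\sqrt n}G_0\Sigma^{1/2}g.
$$
*Moreover, $G-G_0$ has rank at most one.*

*Proof.* Let $\omega$ be the unit vector along the component of the $i$th basis vector $e_i$ orthogonal to $r$. By (7), $\omega-e_i=O_*(n^{-1/2})$. Put
$$
\xi=X^\top\omega,\qquad X_0=X-\omega\xi^\top,\qquad\mathcal F=\sigma(r,X_0).
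$$
Since $\omega\perp r$, we have $z=X_0^\top r/\lambda$. So $\hat\beta$, $h$ and $J$ are $\mathcal F$-measurable. Also,
$$
X^\top X=X_0^\top X_0+\xi\xi^\top,\qquad\|r+Xh\|^2=\|r+X_0h\|^2+(\xi^\top h)^2.
$$
The first identity and (4) give the rank claim.

By (5) and the matrix determinant lemma, the conditional density of $\xi$ is proportional to the $N(0,\Sigma/n)$ density times
$$
e^{-(\xi^\top h)^2/2\sigma^2}\,(1+\xi^\top G_0\xi).
$$
Hence $\sqrt n\,\Sigma^{-1/2}\xi=L\zeta$, where $L$ is $\mathcal F$-measurable, contracts one direction and fixes its orthogonal complement. In a suitable orthonormal basis, $\zeta$ has conditional density proportional to $e^{-\|\zeta\|^2/2}(1+\sum_jb_j\zeta_j^2)$ with $b_j\ge0$.

This law is a mixture. It is obtained from a standard Gaussian $g$ by replacing at most one independently chosen coordinate with an independent variable of density $s^2\phi(s)$. Under this coupling, $\zeta-g=O_*(1)$, and consequently $L\zeta-\zeta=O_*(1)$.

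Finally, $x_i-\xi=O_*(n^{-1/2})$. By (4),
$$
\|G_i-G_0\|\le\lambda^{-2}\|\xi\xi^\top-x_ix_i^\top\|=O_*(n^{-1/2}).
$$
The claim about $\Delta_i=-r_iG_ix_i$ follows. ∎

### 7.4 Proof of Theorem 3.1

Put $\tau_i=\operatorname{tr}(\Sigma G_0)/n$. Lemma 7.1 gives
$$
x_i^\top\Delta_i=-r_i\tau_i+O_*(n^{-1/2}),\qquad|\operatorname{tr}(\Sigma G)/n-\tau_i|\le C/n.
$$
The point $\hat\beta$ minimizes the leave-$i$-out objective minus the linear term $r_ix_i^\top\beta$. Strong convexity then gives $\|\hat\beta-\hat\beta^{/i}\|\le|r_i|\|x_i\|/\lambda=O_*(1)$.

As a function of $x_i$, the vector $\hat\beta-\hat\beta^{/i}$ has Jacobian $G(r_iI-x_ih^\top)$, whose Frobenius norm is $O_*(\sqrt n)$. Applying (T1) in the variable $\sqrt n\,\Sigma^{-1/2}x_i$ yields
$$
x_i^\top(\hat\beta-\hat\beta^{/i})=\frac{r_i\operatorname{tr}(\Sigma G)-h^\top\Sigma Gx_i}{n}+O_2(n^{-1/2})=r_i\tau_i+O_2(n^{-1/2}). \tag{8}
$$
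This proves the first claim. The second follows by Cauchy–Schwarz, since both residuals are $O_*(1)$. ∎

### 7.5 Proof of Lemma 3.1

We first show that a bounded monotone field cannot vary much in the directions of $J$.

**Lemma 7.2.** *Let $m:\mathbb R^p\to\mathbb R^p$ be continuously differentiable, with symmetric Jacobian satisfying $0\preceq Dm\preceq\sqrt n\,I$. Suppose $\mathbb E\|m(\hat\beta)\|^2\le4$. Then*
$$
\mathbb E\big[1_{\mathcal E}\operatorname{tr}\big(J\,Dm(\hat\beta)\big)\big]\le C\sqrt n.
$$

*Proof.* Write $m=m(\hat\beta)$ and $\Gamma=Dm(\hat\beta)$. By Lemma 2.1, $\nabla_{x_i}r_i=-(1-x_i^\top Gx_i)h-r_iGx_i$. Integrate the field $r_im$ by parts in $x_i$ and sum over $i$. All functions involved have polynomial growth, and we obtain
$$
\begin{aligned}
n\,\mathbb E[r^\top X\Sigma^{-1}m]=\mathbb E\big[&\|r\|^2\operatorname{tr}(\Gamma G)-h^\top\Gamma GX^\top r\\
&-(n-\operatorname{tr}XGX^\top)\,h^\top m-m^\top GX^\top r\big].
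\end{aligned}
$$
By Cauchy–Schwarz, the left side and the expectations of the last two terms are at most $Cn^{3/2}$ in absolute value. Since $\|G^{1/2}X^\top\|\le1$,
$$
|h^\top\Gamma GX^\top r|\le\|\Gamma^{1/2}h\|\,\|\Gamma^{1/2}G^{1/2}\|_F\,\|r\|\le\tfrac12\sqrt n\,\|h\|^2+\tfrac12\|r\|^2\operatorname{tr}(\Gamma G).
$$
Thus $\mathbb E[\|r\|^2\operatorname{tr}(\Gamma G)]\le Cn^{3/2}$. On $\mathcal E$ we have $\|r\|^2\ge cn$ and $G\succeq cJ$, which proves the claim. ∎

*Proof of Lemma 3.1.* Suppose first that $\mathcal C$ is bounded. For $b\in\mathbb R^p$ define
$$
\psi_b(u)=\sup_{\beta\in\mathcal C}\langle u,\beta-b\rangle,\qquad\mu_b(du)\propto\exp\Big(-\frac p2\|u\|^2-\frac p\rho\,\psi_b(u)\Big)\,du.
$$
This is an exponential family in $b$, so its mean $m(b)$ has Jacobian $(p/\rho)\operatorname{Cov}(\mu_b)$. By (T2), $\operatorname{Cov}(\mu_b)\preceq I/p$, and hence $0\preceq Dm\preceq I/\rho$.

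Rescaling $u$ in the normalizing integral and differentiating in the scale gives $\int(\|u\|^2+\psi_b/\rho)\,d\mu_b=1$. For $b\in\mathcal C$ we have $\psi_b\ge0$, so $\int\|u\|^2d\mu_b\le1$ and $\|m(b)\|\le1$.

Set $\mu=\mu_{\hat\beta}$ and $v^2=\operatorname{tr}(J\operatorname{Cov}(\mu))\le1$. Lemma 7.2 gives
$$
\mathbb Ev^2\le\frac\rho p\,C\sqrt n+\mathbb P(\mathcal E^c)\le\frac{C\rho}{\sqrt n}.
$$

We turn to the packing bound. If $v=0$, then $J=0$ and there is nothing to prove. Otherwise, Markov's inequality shows that
$$
\mathcal U=\big\{u:\ \|u\|\le2,\ \|J^{1/2}(u-m(\hat\beta))\|\le2v\big\}
$$
has $\mu(\mathcal U)\ge1/2$. Let $u_1,\dots,u_k\in\mathcal N_\rho$ have images under $J^{1/2}$ that are more than $\delta$ apart, where $\delta>v$. Put $s=4v/\delta\le4$. The translates $\mathcal U+su_l$ are then disjoint.

The function $\psi_{\hat\beta}$ is sublinear, and $\psi_{\hat\beta}(u_l)\le\rho$. So translating a point of $\mathcal U$ by $su_l$ lowers the log-density of $\mu$ by at most $p(2s+s^2/2+s)\le5ps$. Each translate therefore has measure at least $\frac12e^{-5ps}$. This gives $k\le2e^{20pv/\delta}$.

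For unbounded $\mathcal C$, keep $\hat\beta$ and $J$, but define $m_R$ and $v_R$ from $\mathcal C_R=\mathcal C\cap\{\|\beta\|\le R\}$, for large integers $R$. Then
$$
\|m_R(\hat\beta)\|\le1+\operatorname{dist}(\hat\beta,\mathcal C_R)/\rho,
$$
and the last term tends to zero in $L^2$. So Lemma 7.2 applies for large $R$. Once $R\ge\|\hat\beta\|$, the packing argument applies too, because shrinking $\mathcal C$ enlarges $\mathcal N_\rho$. Take $v_\rho=\liminf_Rv_R$ and use Fatou's lemma. ∎

We will use the lemma in the following form:
$$
\text{if }L^\top L\preceq a^2J,\text{ then }L\mathcal N_\rho\text{ satisfies the packing condition of (T3) with }m=av_\rho. \tag{9}
$$

### 7.6 Proof of Theorem 3.2

Define $F(\Delta)=\hat\beta+\Delta-\Pi(\hat\beta+\Delta)$, so that $\|F(\Delta)\|=\operatorname{dist}(\hat\beta+\Delta,\mathcal C)$. We have $F(0)=0$ and
$$
\|F(\Delta)-F(\Delta')\|^2\le\langle F(\Delta)-F(\Delta'),\Delta-\Delta'\rangle. \tag{10}
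$$

Let $W_\rho=\sup_{u\in\mathcal N_\rho}\langle u,\Delta^*\rangle$. By (4), $G_0\Sigma G_0\preceq CJ$. Hence (9) and (T3) give
$$
\mathbb E[W_\rho\mid\mathcal F]\le C_0|r_i|\big(\sqrt{v_\rho}+n^{-1/2}\big)
$$
for a constant $C_0\ge1$. Let $\rho_*$ be the smallest $\rho\in\{2^kn^{-1/6}:k\ge0\}$ such that
$$
2C_0|r_i|\big(\sqrt{v_\rho}+n^{-1/6}\big)\le\rho. \tag{11}
$$
It is finite and $\mathcal F$-measurable. Since $W_\rho$ is $C|r_i|n^{-1/2}$-Lipschitz in $g$, concentration gives
$$
\mathbb P(W_{\rho_*}\ge\rho_*\mid\mathcal F)\le e^{-cn^{2/3}}.
$$

By (7), $\mathbb E[r_i^4v_\rho^2]\le3n^{-2}\mathbb E[\|r\|^4v_\rho^2]$. Splitting on $\mathcal E$ bounds this by $C\rho/\sqrt n$. For $\rho=2^kn^{-1/6}$, Markov's inequality then gives
$$
\mathbb P(\rho_*>\rho)\le C\rho^{-4}\big(\rho n^{-1/2}+n^{-2/3}\big)\le C2^{-3k}.
$$
Consequently,
$$
\mathbb E\rho_*^2\le Cn^{-1/3}. \tag{12}
$$

Suppose that $W_{\rho_*}<\rho_*$ and $F(\Delta^*)\ne0$. Put $u=F(\Delta^*)/\|F(\Delta^*)\|$ and $a=\langle u,\Delta^*\rangle$. Since $u$ is normal to $\mathcal C$ at $\Pi(\hat\beta+\Delta^*)$,
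$$
0\le\sup_{\beta\in\mathcal C}\langle u,\beta-\hat\beta\rangle=a-\|F(\Delta^*)\|.
$$
If $a\ge\rho_*$, then $(\rho_*/a)u\in\mathcal N_{\rho_*}$, which contradicts $W_{\rho_*}<\rho_*$. So $a<\rho_*$, and therefore $u\in\mathcal N_{\rho_*}$ and $\|F(\Delta^*)\|<\rho_*$. We have shown that
$$
\mathbb P\big(F(\Delta^*)\in\rho_*\mathcal N_{\rho_*}\mid\mathcal F\big)\ge1-e^{-cn^{2/3}}. \tag{13}
$$

On the remaining event, use $\|F(\Delta^*)\|\le\|\Delta^*\|=O_*(1)$. With (12), this gives $\mathbb E\|F(\Delta^*)\|^2\le Cn^{-1/3}$. The map $F$ is $1$-Lipschitz, so Lemma 7.1 transfers the bound to $F(\Delta_i)$.

The projection changes the $i$th squared residual by at most $O_*(1)\|F(\Delta_i)\|$. Cauchy–Schwarz and Theorem 3.1 complete the proof. ∎

### 7.7 Proof of Theorem 4.1

**Step 1: the sign.** Put $t=|r_i|/\sqrt n$, which is almost surely positive, and replace $g$ by $-\operatorname{sign}(r_i)g$. Then $\Delta^*=tG_0g$. Write $f(g)=F(tG_0g)$. By Lemma 7.1, the projection changes the $i$th prediction by
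$$
-x_i^\top F(\Delta_i)=\operatorname{sign}(r_i)\frac{\langle g,f(g)\rangle}{\sqrt n}+O_*(n^{-1/2}). \tag{14}
$$

Work in an eigenbasis of $G_0$, with eigenvalues $\gamma_j\in[0,1/\lambda]$. By (10), $0\le\partial f_j/\partial g_j\le t\gamma_j$ almost everywhere. Integration by parts gives $\mathbb E[g_jf_j\mid\mathcal F]=t\gamma_jq_j$ for some $q_j\in[0,1]$. Define
$$
\kappa_i=\frac1n\sum_j\gamma_jq_j,\qquad\text{so that}\quad0\le\kappa_i\le\tau_i\le C.
$$
The main term in (14) has conditional mean $r_i\kappa_i$. Its gradient in $g$ has norm at most $2t\|g\|/(\lambda\sqrt n)$, so its conditional variance is at most $Cr_i^2/n$.

Combining this with Section 7.4, we get
$$
\begin{aligned}
y_i-x_i^\top\hat\beta^{/i}&=r_i(1+\tau_i)+O_2(n^{-1/2}),\\
y_i-x_i^\top\Pi(\hat\beta+\Delta_i)&=r_i(1+\tau_i-\kappa_i)+O_2(n^{-1/2}).
\end{aligned}
$$
The first claim of the theorem follows with
$$
B=\frac1n\sum_ir_i^2\kappa_i\,(2+2\tau_i-\kappa_i). \tag{15}
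$$
The factor in parentheses lies in $[2,C]$. It remains to bound $\mathbb E[r_i^2\kappa_i]$.

**Step 2: one spectral band.** All probabilities in this step are conditional on $\mathcal F$. Fix $\gamma=2^{-k}/\lambda\ge n^{-1/3}$, with $k\ge0$. Let $Q$ project onto the eigenvectors with $\gamma_j\in(\gamma/2,\gamma]$, and let $\kappa$ be their contribution to $\kappa_i$. We claim that
$$
\kappa\ge n^{-1/3}\quad\Longrightarrow\quad r_i^2\kappa\le C\rho_*^2. \tag{16}
$$

Obtain $g'$ from $g$ by resampling $Qg$, and write $f=f(g)$, $f'=f(g')$. Then $f'$ is independent of $Qg$, so
$$
tn\kappa=\mathbb E\langle Qg,f-f'\rangle.
$$
By (10),
$$
\mathbb E\|f-f'\|^2\le t\,\mathbb E\langle G_0Q(g-g'),f-f'\rangle\le2t^2\gamma n\kappa.
$$
Put $d=2t\sqrt{\gamma n\kappa}$, which is at least $2tn^{1/6}$. The norm $\|f-f'\|$ is $(2t/\lambda)$-Lipschitz in the underlying Gaussian variables. By concentration and (13), with probability at least $1-Ce^{-cn^{1/3}}$,
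$$
\|f-f'\|\le d\qquad\text{and}\qquad f,f'\in\rho_*\mathcal N_{\rho_*}.
$$

On this event, $Q(f-f')$ belongs to
$$
S=\big\{Q(u-f'):\ u\in\rho_*\mathcal N_{\rho_*},\ \|u-f'\|\le d\big\}.
$$
The set $S$ is independent of $Qg$, and it contains $0$ whenever $f'\in\rho_*\mathcal N_{\rho_*}$. Since $Q\preceq2G_0/\gamma\preceq CJ/\gamma$, (9) lets us apply (T3) to $S$ with $m=C\rho_*v_{\rho_*}/\sqrt\gamma$.

Off the event, we use $\|f-f'\|\le t\|g-g'\|/\lambda$. Altogether,
$$
tn\kappa\le C\big(\sqrt{nmd}+d\big)+Ctn\,e^{-cn^{1/3}}.
$$
The factor $\sqrt\gamma$ cancels in the product $md$. Dividing by $tn$ and using $t\sqrt n=|r_i|$ gives
$$
\kappa\le C\Big(\frac{\rho_*v_{\rho_*}}{|r_i|}\Big)^{1/2}\kappa^{1/4}+Cn^{-1/2}.
$$
Since $\kappa\ge n^{-1/3}$, the last term can be absorbed on the left. Thus $\kappa\le C(\rho_*v_{\rho_*}/|r_i|)^{2/3}$. By (11), $v_{\rho_*}\le\rho_*^2/r_i^2$, and (16) follows.

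**Step 3: summing the bands.** Eigenvalues below $n^{-1/3}$ contribute at most $Cn^{-1/3}$ to $\kappa_i$. If $N$ of the bands in Step 2 are nonempty, then
$$
r_i^2\kappa_i\le C(1+N)\big(\rho_*^2+r_i^2n^{-1/3}\big).
$$
We always have $N\le C\log n$, so (12) gives the general bound.

For a polyhedron, $J$ is a projector. By (4), the nonzero eigenvalues of $G_0$ then lie in $[c,C]$ on $\mathcal E$, so $N\le C$ there. The contribution of $\mathcal E^c$ is exponentially small because $\kappa_i\le C$. ∎

### 7.8 Proof of Theorem 4.2

**Step 1: reduction to a distance.** In the notation of Section 7.7,
$$
r_i^2\kappa_i=t^2\sum_j\gamma_jq_j,\qquad\mathbb E\big[\langle\Delta^*,F(\Delta^*)\rangle\mid\mathcal F\big]=t^2\sum_j\gamma_j^2q_j. \tag{17}
$$
Here $\gamma_j\le1$, so (10) gives $r_i^2\kappa_i\ge\mathbb E[\|F(\Delta^*)\|^2\mid\mathcal F]$.

Let $\mathcal C\ni0$ be a polyhedron. On $\mathcal E\cap\{|r_i|\ge\|r\|/(2\sqrt n)\}$, the conditional covariance $t^2G_0^2$ of $\Delta^*$ is at least $c_0^2J/n$, for a constant $c_0>0$. Squared distance to $\mathcal C$ is convex, so reducing a Gaussian covariance reduces its expectation. By (7),
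$$
\mathbb E[r_i^2\kappa_i]\ge\mathbb E\|F(\Delta^*)\|^2\ge c\,\mathbb E\big[1_{\mathcal E}\operatorname{dist}^2(\hat\beta+\Delta,\mathcal C)\big],\qquad\Delta=\frac{c_0Jg}{\sqrt n}, \tag{18}
$$
where $g$ in the last expression is independent of the data.

It suffices to make the last expectation at least $c\sqrt{\log M/n}$. Both conclusions then follow from Theorem 4.1, (15) and Lemma 7.1, since $\log M\to\infty$ makes the remainders negligible.

We choose $\mathcal C$ at random and average. Define $\ell$ by $M\bar\Phi(\ell)=p$. Then $\ell^2\sim2\log(M/p)$, so $c\sqrt{\log M}\le\ell\le Cn^{1/6}$. Put $\alpha=1/200$, $R=\alpha\sqrt p$ and $\theta=R\ell$. Let
$$
\mathcal C=\{\beta:\ \langle a_l,\beta\rangle\le\theta,\ \ l=1,\dots,M\},
$$
with independent $a_l\sim N(0,I_p)$. Below, "with high probability" means with probability $1-o(1)$ over all the randomness, uniformly in $M$.

**Step 2: counting active constraints.** Let $A$ be the set of constraints active at $\hat\beta$. By general position, $|A|\le p$ almost surely. Let $V=\bar\Phi(\theta/\|\hat\beta\|)\le1/2$ be the probability that $\hat\beta$ violates a fresh constraint.

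Fix the data. For an index set $S$, let $\beta_S$ be the minimizer under the constraints in $S$ alone. Then $A=S$ if and only if $\beta_S$ satisfies all constraints in $S$ with equality and all others strictly.

This has two consequences. First, given $A$ and $(a_l)_{l\in A}$, the other normals are independent Gaussians conditioned on $\langle a_l,\hat\beta\rangle<\theta$. Second, for every integer $M'\ge p$,
$$
\mathbb E\bigg[\binom{M'}{|A|}\binom{M}{|A|}^{-1}(1-V)^{M'-M}\bigg]=1. \tag{19}
$$
Indeed, the contribution of $\{|A|=k\}$ to the left side is the probability that the problem with $M'$ constraints has exactly $k$ active ones.

For $M'=\lfloor M/2\rfloor$, the integrand is at least $3^{-p}e^{MV/2}$. For $M'=2M$, it is at least $2^{|A|}4^{-MV}$. Hence
$$
\mathbb P(MV>4p)\le3^pe^{-2p},\qquad\mathbb P\big(|A|\ge p/2,\ MV<p/8\big)\le2^{-p/4}. \tag{20}
$$
Since $\ell\to\infty$, the first bound implies that $\|\hat\beta\|\le2R$ with high probability.

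**Step 3: the dimension of the face.** With high probability, the singular values of $X$ lie in $[1/4,2]$, and $\sqrt p/2\le\|X^\top y\|\le2\sqrt p$. The point $\beta_0=(R/2)X^\top y/\|X^\top y\|$ is infeasible with probability at most
$$
M\bar\Phi(2\ell)\le pe^{-3\ell^2/2}=o(1).
$$
Comparing the objective at $\hat\beta$ and $\beta_0$, and using $\|\hat\beta\|\le2R$, we get with high probability
$$
\frac{\alpha p}8\le\frac{\alpha p}4-\frac{5\alpha^2p}8\le\langle y,X\hat\beta\rangle\le4\alpha p.
$$

Here $y\sim N(0,I)$. By (6), the map $y\mapsto X\hat\beta$ has Jacobian $H=XGX^\top$. Hence (T1) gives $\langle y,X\hat\beta\rangle-\operatorname{tr}H=O_2(\sqrt n)$.

When the singular values of $X$ lie in $[1/4,2]$, the matrix $H$ has exactly $\operatorname{rank}J$ nonzero eigenvalues, all in $[1/17,1]$. So with high probability
$$
\alpha p/10\le\operatorname{rank}J\le85\alpha p\le p/2.
$$
Since $|A|\ge p-\operatorname{rank}J$, (20) now gives $p/8\le MV\le4p$ with high probability. On this event, $\ell':=\theta/\|\hat\beta\|=(1+o(1))\ell$.

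**Step 4: the step violates many constraints.** Put $e=\hat\beta/\|\hat\beta\|$. Write $\Delta=s_1e+s_2e'$, where $e'$ is a unit vector orthogonal to $e$ and $s_2\ge0$. By Step 3, with high probability $|s_1|\le n^{-1/4}$ and $s_2\ge c_1$, for a constant $c_1>0$.

Condition on the data, $A$, $(a_l)_{l\in A}$ and $g$, within the events above. Call an index $l\notin A$ a *hit* if
$$
\theta-c_1/4\le\langle a_l,\hat\beta\rangle<\theta\qquad\text{and}\qquad1\le\langle a_l,e'\rangle\le2.
$$
For large $n$, every hit satisfies
$$
\langle a_l,\hat\beta+\Delta\rangle\ge\theta-c_1/4-\ell'n^{-1/4}+c_1\ge\theta+c_1/2.
$$
By Step 2, hits occur independently, each with probability at least $c\,\phi(\ell')/\sqrt n\ge c\,\ell'V/\sqrt n$. Since $MV\ge p/8$, with high probability there are at least $k=\lceil c_2\ell\sqrt n\rceil$ hits, for a small constant $c_2$.

Let $u$ be the sum of the normals of the first $k$ hits. Their components orthogonal to $e$ and $e'$ are still independent standard Gaussians. So with high probability
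$$
\|u\|^2\le k^2(\ell'^2+4)+2kp\le Ckn,
$$
where the last step uses $\ell\le Cn^{1/6}$. Every $\beta\in\mathcal C$ satisfies $\langle u,\beta\rangle\le k\theta$. Therefore
$$
\operatorname{dist}^2(\hat\beta+\Delta,\mathcal C)\ge\frac{(kc_1/2)^2}{\|u\|^2}\ge\frac{ck}n\ge c\sqrt{\frac{\log M}n}.
$$
This holds with high probability, as does $\mathcal E$. Some realization of $(a_l)$ thus gives the required bound in (18). ∎

### 7.9 Proof of Proposition 5.1

Here $J=\operatorname{diag}(1\{\hat\beta_j>0\})$. For $s\ge n^{-1/2}$, apply Lemma 7.2 with $m_j(\beta)=p^{-1/2}\tanh(\beta_j/s)$. This gives
$$
\mathbb E\big[1_{\mathcal E}\,\#\{j:0<\hat\beta_j\le s\}\big]\le Csn. \tag{21}
$$
In the original coordinates, $\Delta_j^*=0$ when $\hat\beta_j=0$. When $\hat\beta_j>0$,
$$
\Delta_j^*F_j(\Delta^*)\le\min\big\{(\Delta_j^*)^2,\ (\Delta_j^*)^4/\hat\beta_j^2\big\}.
$$
On $\mathcal E$ the nonzero eigenvalues of $G_0$ are at least $c$, so the two quantities in (17) are comparable. Hence, on $\mathcal E$,
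$$
r_i^2\kappa_i\le\frac{C(r_i^2+r_i^4)}n\sum_{j:\hat\beta_j>0}\min\Big\{1,\frac1{n\hat\beta_j^2}\Big\}.
$$
Average over $r_i$ using (7), and apply (21) at the scales $s=2^kn^{-1/2}$, $k\ge0$. We obtain
$$
\mathbb E[r_i^2\kappa_i]\le\frac Cn\sum_{k\ge0}4^{-k}\,2^k\sqrt n+Ce^{-cn}\le Cn^{-1/2}.
$$
Theorem 4.1 and (15) finish the proof. ∎
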